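# Lexicographic Multi-distribution Learning at the Min-Max Rate, with Slack in Gain and Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the lexicographic min-max objective can be learned from polynomially many samples of $k$ distributions. The known guarantee for additive error $\varepsilon$ uses $k^{O(1/\varepsilon)}$ samples. We keep its comparator sets and its worst-case accuracy, and allow slack at the other levels: the learner must secure a fraction $\alpha$ of each comparator's gain over the min-max risk, at a rank larger by a factor of at most $\beta$. For a finite class $\mathcal H$, bounded losses, randomized policies and any fixed $\alpha<1<\beta$, we give no-regret dynamics that achieve this with
$$O\big(k^{2s}\log(k|\mathcal H|)/\varepsilon^2\big),\qquad s=\log_\beta\tfrac1{1-\alpha},$$
samples per distribution. The dependence on $\varepsilon$ is that of ordinary min-max learning. For sufficiently small $\varepsilon$ and sufficiently large classes, the bound is minimax optimal up to a constant factor. Neither slack can be removed. The sample complexity becomes $k^{\Theta(\log(1/\varepsilon))}\log|\mathcal H|$ if only $\beta=1$ (for $k\ge\ln^2(1/\varepsilon)$) or only $\alpha=1$ (for $\varepsilon\ll1/\log^2k$). If $\alpha=\beta=1$ and $k\ge1/\varepsilon^2$, it is $k^{\Theta(1/\varepsilon)}\log|\mathcal H|$.

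**Keywords:** Multi-distribution Learning, Lexicographic Min-Max Optimization, Sample Complexity

## 1. Introduction

A model is often deployed on several populations whose data follow different laws. Collaborative learning (Blum et al., 2017) and group distributionally robust optimization (Sagawa et al., 2020) both ask for one model that serves all of them. Multi-distribution learning (MDL) formalizes this goal through the largest of the $k$ risks. No-regret dynamics minimize that risk at the rate $1/\sqrt T$ (Haghtalab et al., 2022).

The largest risk can be uninformative. If one group has purely random labels, almost every model may be min-max optimal. Wang et al. (2026) therefore study the lexicographic min-max (lex-min-max) objective, which also controls the second largest risk, the third, and so on. Their algorithm is about as simple as a min-max learner, but its error bound decays only as $1/\log T$, and they ask whether this can be improved. We consider the broader question: *which lexicographic guarantees can be had at the statistical cost of min-max learning?*

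We answer it for a two-parameter family of guarantees. Call the amount by which a risk lies below the min-max value a *gain*. Suppose a competing policy matches the learner on the $j-1$ largest risks and gives gain $g$ to all other groups. We require the learner to give gain $\alpha g-\varepsilon$ to all but $\beta(j-1)$ groups. Every such guarantee includes $\varepsilon$-min-max optimality, and $\alpha=\beta=1$ is the criterion of Wang et al. The table gives the minimax number of samples per distribution, divided by $\log|\mathcal H|$. The upper bounds hold for all $k\ge2$ and $\varepsilon\le1/2$. The lower bounds hold in the ranges of $k$, $\varepsilon$ and $|\mathcal H|$ given in Theorems 3 and 4.

| | exact rank, $\beta=1$ | fixed $\beta>1$ |
|---|---|---|
| **full gain, $\alpha=1$** | $k^{\Theta(1/\varepsilon)}$ | $k^{\Theta(\log(1/\varepsilon))}$ |
| **fixed $\alpha<1$** | $k^{\Theta(\log(1/\varepsilon))}$ | $\Theta\big(k^{2\log_\beta(1/(1-\alpha))}/\varepsilon^2\big)$ |

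The upper bound in the top left cell is due to Wang et al. (2026), whose analysis builds on that of exponential loss minimization by Abernethy et al. (2024). The additive criterion goes back to Henzinger et al. (2022), who observed that estimation noise can destroy it. Hartman et al. (2023) added a multiplicative factor and studied computation with approximate solvers. Diana et al. (2021) proved polynomial generalization bounds for a weaker notion, in which the comparator sets may be redrawn using slacks that depend on the model. Han et al. (2026) treat group fairness as bargaining and obtain a $1/\sqrt T$ rate for the smallest relative improvement. These works do not give polynomial sample bounds against the comparator sets of the additive criterion.

Our contributions are as follows.

- For $\alpha<1$, we modify the min-max game by letting the learner promise each group a margin, and we reward the promises with a rank-weighted sum of logarithms. Standard dynamics then give the lexicographic guarantee at the rate $1/\sqrt T$. The overhead is polynomial in $k$ for fixed $\beta>1$.
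- For small $\varepsilon$ and large enough classes, we show that no learner improves this overhead by more than a constant factor, even in binary classification.
- We prove that both slacks are needed for polynomial sample complexity. The same construction shows that the $O(\log k/\log T)$ additive error of Wang et al. is optimal in the worst case when $\ln^2T\le k\le T^{c}$, for a small constant $c>0$.

## 2. Preliminaries

This section fixes the model and defines the guarantees.

**Notation.** For $\mathbf z\in\mathbb R^k$, let $z_{(1)}\le\dots\le z_{(k)}$ be its sorted entries and $\mathbf z^\uparrow$ the vector they form. We write $\mathrm{kl}(\cdot\|\cdot)$ for the relative entropy between Bernoulli distributions.

**Basic setting.** There are $k\ge2$ unknown distributions $\mathcal D^{(1)},\dots,\mathcal D^{(k)}$ on $\mathcal X\times\mathcal Y$, a finite class $\mathcal H$, and a loss $\ell$ with values in $[0,1]$. A policy $\mathbf q\in\Delta(\mathcal H)$ has risks
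$$r_i(\mathbf q)=\mathbb E_{h\sim\mathbf q,\,(\mathbf x,y)\sim\mathcal D^{(i)}}\,\ell(h,(\mathbf x,y)).$$
Let $\sigma_j(\mathbf q)$ be the $j$-th largest of them. The min-max value and the gain at rank $j$ are
$$V=\min_{\mathbf q}\sigma_1(\mathbf q),\qquad g_j(\mathbf q)=V-\sigma_j(\mathbf q).$$
A learner receives $T$ independent samples from each distribution and returns a policy. Throughout, $\varepsilon,\delta\in(0,1)$ and $\Lambda=\ln((k+|\mathcal H|)/\delta)$.

### 2.1. Performance Measures

At level $j$, a policy $\mathbf q$ is compared with all policies that do at least as well at the earlier levels:
$$\mathcal Q_j(\mathbf q)=\{\mathbf q'\in\Delta(\mathcal H):\sigma_i(\mathbf q')\le\sigma_i(\mathbf q)\text{ for all }i<j\}.$$

**Definition 1 (Wang et al., 2026).** *A policy $\mathbf q$ is $\varepsilon$-lex-min-max optimal if $g_j(\mathbf q)\ge g_j(\mathbf q')-\varepsilon$ for all $j\in[k]$ and $\mathbf q'\in\mathcal Q_j(\mathbf q)$.*

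**Definition 2.** *Let $\alpha\in(0,1]$, $\beta\ge1$ and $m(j)=1+\lfloor\beta(j-1)\rfloor$. A policy $\mathbf q$ is $(\alpha,\beta,\varepsilon)$-lex-min-max optimal if, for every $j$ with $m(j)\le k$,*
$$g_{m(j)}(\mathbf q)\ge\alpha\,g_j(\mathbf q')-\varepsilon\qquad\text{for all }\mathbf q'\in\mathcal Q_j(\mathbf q).\tag{1}$$

At $j=1$, condition (1) says that $\sigma_1(\mathbf q)\le V+\varepsilon$, whatever $\alpha$ and $\beta$ are.

For intuition about the other levels, suppose that $j-1$ groups have risk $V$ under every policy and that no risk exceeds $V$. Then every policy is min-max optimal. Let $V'$ be the min-max value of the remaining groups. Condition (1) forces all but $\beta(j-1)$ groups to have risk at most $V'+(1-\alpha)(V-V')+\varepsilon$. The learner is not told $j$, and must meet the condition at all admissible levels at once.

**Comparison with earlier definitions.** The case $\alpha=\beta=1$ is Definition 1. The case $\beta=1$ is the $(\alpha,\varepsilon)$-leximin approximation of Hartman et al. (2023), with gains as utilities. For $\beta>1$, ranks are still compared exactly while $j-1<1/(\beta-1)$. Definition 2 is a real relaxation: a fraction $1-\alpha$ of the gain may be lost however small $\varepsilon$ is, and levels with $m(j)>k$ impose no condition.

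## 3. Lexicographic MDL as a Game with Promised Margins

Min-max learners solve the game $\min_{\mathbf q}\max_{\mathbf p\in\Delta_k}\langle\mathbf p,\mathbf r(\mathbf q)\rangle$. We give the minimizing player a second move, a vector $\mathbf z\in\mathcal Z=(0,2]^k$ of promised margins. The margin $z_i$ is added to the risk of group $i$, and the player collects a reward $F(\mathbf z)$. The objective is
$$G(\mathbf q,\mathbf z)=\max_{\mathbf p\in\Delta_k}\langle\mathbf p,\mathbf r(\mathbf q)+\mathbf z\rangle-F(\mathbf z),\qquad F(\mathbf z)=\mu\sum_{j=1}^kw_j\ln z_{(j)},\tag{2}$$
with $\mu=\varepsilon/4$.

To define the weights, fix $\alpha\in(0,1)$ and $\beta\ge1$. Put
$$\nu(t)=\min\{t-1,\log_\beta t\},\qquad\Gamma=(1-\alpha)^{-\nu(k)},$$
where $\nu(t)=t-1$ if $\beta=1$. For $2\le j\le k+1$, let
$$\rho_j=(1-\alpha)^{\nu(j-1)/2},\qquad W_j=(\rho_j-\rho_{k+1})^2 .$$
Set $w_1=1$ and $w_j=W_j-W_{j+1}$ for $2\le j\le k$.

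**Theorem 1.** *Let $\alpha\in(0,1)$, $\beta\ge1$ and $\gamma=\alpha^2\varepsilon/(16\Gamma)$. If $(\overline{\mathbf q},\overline{\mathbf z})$ minimizes $G$ over $\Delta(\mathcal H)\times\mathcal Z$ to within $\gamma$, then $\overline{\mathbf q}$ is $(\alpha,\beta,\varepsilon)$-lex-min-max optimal.*

Eliminating $\mathbf z$ turns (2) into the minimization of $b-\mu\sum_jw_j\ln(b-\sigma_j(\mathbf q))$ over $\mathbf q$ and a ceiling $b$. This combines the logarithmic barrier (Fiacco and McCormick, 1968), or equivalently the product of Nash (1950), with ordered weights (Yager, 1997). Under the logarithm, doubling a margin has the same value at every scale. The optimization accuracy that we need is therefore linear in $\varepsilon$. Under an exponential loss, a group far below the worst case has exponentially small influence.

### 3.1. Proposed Algorithm

Both $\mathbf q$ and $\mathbf p$ are updated by Hedge, and $\mathbf z$ is a best response.

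> **Algorithm 1**
>
> 1. Let $\mathbf q_1,\mathbf p_1$ be uniform, $\eta_q=\sqrt{8\ln|\mathcal H|/T}$ and $\eta_p=\frac13\sqrt{8\ln k/T}$.
> 2. For $t=1,\dots,T$:
>    - Choose $\mathbf z_t\in\arg\min_{\mathbf z\in\mathcal Z}\langle\mathbf p_t,\mathbf z\rangle-F(\mathbf z)$.
>    - Draw one example from each distribution. Let $A_t(i,h)$ be the loss of $h$ on the $i$-th example.
>    - Set $q_{t+1}(h)\propto q_t(h)\exp\big(-\eta_q(\mathbf p_t^\top A_t)_h\big)$.
>    - Set $p_{t+1,i}\propto p_{t,i}\exp\big(\eta_p(A_t\mathbf q_t+\mathbf z_t)_i\big)$.
> 3. Output $\overline{\mathbf q}=\frac1T\sum_t\mathbf q_t$.

To find $\mathbf z_t$, relabel the groups so that $p_{t,1}\ge\dots\ge p_{t,k}$. By the rearrangement inequality, it suffices to minimize $\sum_j(p_{t,j}z_j-\mu w_j\ln z_j)$ subject to $0<z_1\le\dots\le z_k\le2$. Pooling adjacent violators solves this problem (Best et al., 2000). A pool $B$ takes the value $\min\{2,\mu\sum_Bw_j/\sum_Bp_{t,j}\}$. So a round costs only $O(k\log k)$ more than a round of min-max learning.

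The following lemma is a standard regret calculation, given in Appendix A.

**Lemma 1.** *Run Algorithm 1 with any concave $F$ for which the best responses exist, and let $\overline{\mathbf z}=\frac1T\sum_t\mathbf z_t$. With probability at least $1-\delta$, we have $G(\overline{\mathbf q},\overline{\mathbf z})\le\inf G+\sqrt{18\Lambda/T}$.*

The reward in (2) is concave by Lemma 2 below. Combining Lemma 1 with Theorem 1 gives the main upper bound.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\beta\ge1$. If*
$$T\ge\frac{4608\,\Gamma^2\Lambda}{\alpha^4\varepsilon^2},$$
*then with probability at least $1-\delta$ the output of Algorithm 1 is $(\alpha,\beta,\varepsilon)$-lex-min-max optimal. For $\beta>1$ we have $\Gamma\le k^{\log_\beta(1/(1-\alpha))}$.*

For example, $\Gamma=k$ when $(\alpha,\beta)=(1/2,2)$ or $(0.9,10)$. Appendix B covers on-demand sampling and infinite classes.

### 3.2. Optimality

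Let $T^*$ be the least $T$ with the following property. For every class with $\log_2|\mathcal H|\le D$ and every loss, some learner returns an $(\alpha,\beta,\varepsilon)$-lex-min-max optimal policy with probability at least $3/4$, whatever the $k$ distributions are. In the next two theorems, $C$ is a sufficiently large constant. It depends only on $\alpha$ and $\beta$, as do all implicit constants.

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\beta\ge1$. If $D\ge C\nu(k)$ and $\varepsilon\le(2+\nu(k))^{-C\nu(k)}$, then*
$$T^*=\Theta(\Gamma^2D/\varepsilon^2).$$

For fixed $\beta>1$ we have $\nu(k)=\log_\beta k-O(1)$, so the exponent of $k$ in Theorem 2 is exact.

**Theorem 4.**

*(a) Let $\beta=1$ and fix $\alpha\in(0,1]$. Put $M=\ln(1/\varepsilon)$ if $\alpha<1$, and $M=1/\varepsilon$ if $\alpha=1$. If $\varepsilon\le1/C$, $k\ge M^2$ and $D\ge M\log_2k$, then $T^*=D\,k^{\Theta(M)}$.*

*(b) Let $\alpha=1$ and fix $\beta>1$. If $k\ge C$, $D\ge C\ln k$ and $\varepsilon\le1/(C\ln^2k)$, then $T^*=D\,k^{\Theta(\ln(1/\varepsilon))}$.*

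All the lower bounds hold for binary classification with the zero-one loss. Take $\alpha=1$ in part (a), and let $\varepsilon$ be a small multiple of $\ln k/\ln T$. For large $T$ and $\ln^2T\le k\le T^c$, this shows that additive error $\Omega(\log k/\log T)$ is unavoidable on some class with $\log|\mathcal H|=O(\log T)$.

## 4. Theoretical Analysis

We prove Theorem 1 and then the lower bounds. The upper bounds in Theorem 4 are in Appendix B.1.

### 4.1. Proof of Theorem 1

**Lemma 2.** *The weights satisfy $w_1\ge\dots\ge w_k>0$ and $\sum_jw_j\le2$. The function $F$ is increasing, symmetric and concave. If $j\ge2$ and $m(j)\le k$, then*
$$\sqrt{W_{m(j)+1}}+\sqrt{\gamma/\mu}\le\sqrt{(1-\alpha)W_j}.\tag{3}$$

**Proof.** The function $\nu$ is concave and strictly increasing. Hence $(\rho_j)$ and $(W_j)$ are convex and strictly decreasing. Together with $W_2\le1$ and $W_{k+1}=0$, this gives the claims about the weights. By rearrangement, $F(\mathbf z)$ is the minimum of $\mu\sum_jw_j\ln z_{\pi(j)}$ over permutations $\pi$. This gives the claims about $F$.

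Write $m=m(j)$. Since $m\ge j$ and $m\ge\beta(j-1)$, we have $\nu(m)\ge\nu(j-1)+1$. Thus $\rho_{m+1}\le\sqrt{1-\alpha}\,\rho_j$. Also
$$\sqrt{\gamma/\mu}=\tfrac\alpha2\rho_{k+1}\le(1-\sqrt{1-\alpha})\rho_{k+1}.$$
Adding these two inequalities and subtracting $\rho_{k+1}$ gives (3). ∎

**Removing the box.** Let $\mathbf z$ be any positive vector and put $b=\max_i(r_i(\mathbf q)+z_i)$. Replacing $\mathbf z$ by $b\mathbf1-\mathbf r(\mathbf q)\ge\mathbf z$ does not increase $G$. For $b\ge2$, the derivative of $b-F(b\mathbf1-\mathbf r(\mathbf q))$ in $b$ is at least $1-2\mu>0$. So we may also replace $b$ by $\min\{b,2\}$. The infimum of $G$ over all positive $\mathbf z$ therefore equals its infimum over $\mathcal Z$.

From now on, let $b=\max_i(r_i(\overline{\mathbf q})+\overline z_i)$ and $\mathbf u=b\mathbf1-\mathbf r(\overline{\mathbf q})>0$. We have shown that
$$b-F(\mathbf u)\le G(\mathbf q,\mathbf z)+\gamma\qquad\text{for all }\mathbf q\text{ and all }\mathbf z>0.\tag{4}$$

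**The first level.** Let $\mathbf q^*$ be min-max optimal. Apply (4) with $\mathbf q=(\overline{\mathbf q}+\mathbf q^*)/2$ and $\mathbf z=\mathbf u/2$. Here $r_i(\mathbf q)+z_i\le(b+V)/2$ and $F(\mathbf z)\ge F(\mathbf u)-2\mu\ln2$. Consequently,
$$V\le\sigma_1(\overline{\mathbf q})<b\le V+4\mu\ln2+2\gamma\le V+\varepsilon.\tag{5}$$
This proves (1) for $j=1$.

**The other levels.** Fix $j\ge2$ with $m=m(j)\le k$, and fix $\mathbf q'\in\mathcal Q_j(\overline{\mathbf q})$. The vector $\mathbf u'=b\mathbf1-\mathbf r(\mathbf q')$ satisfies $u'_{(i)}\ge u_{(i)}$ for $i<j$. In particular, it is positive.

For $\lambda\in[0,1]$, apply (4) to the policy $(1-\lambda)\overline{\mathbf q}+\lambda\mathbf q'$ and the margins $\mathbf z_\lambda=(1-\lambda)\mathbf u+\lambda\mathbf u'$. Each risk plus its margin equals $b$, so $F(\mathbf z_\lambda)\le F(\mathbf u)+\gamma$.

For each $l$, the sum of the $l$ smallest entries of $\mathbf z_\lambda$ is at least the corresponding sum for $(1-\lambda)\mathbf u^\uparrow+\lambda\mathbf u'^\uparrow$, with equality at $l=k$. So $\mathbf z_\lambda$ is a convex combination of permutations of that vector (Marshall et al., 2011, Chapter 2). Symmetry and concavity give $F(\mathbf z_\lambda)\ge F((1-\lambda)\mathbf u^\uparrow+\lambda\mathbf u'^\uparrow)$. Hence
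$$\sum_{i=1}^kw_i\ln\Big(1-\lambda+\lambda\frac{u'_{(i)}}{u_{(i)}}\Big)\le\frac\gamma\mu.\tag{6}$$

Put $\phi=u_{(m)}/u'_{(j)}$ and $\omega=1-W_{m+1}/W_j$. We claim that $\phi\ge\alpha$. By (3) we have $\omega\ge\alpha$, so assume $\phi<\omega$.

The terms of (6) with $i<j$ are nonnegative. For $j\le i\le m$, the ratio $u'_{(i)}/u_{(i)}$ is at least $1/\phi$, and these terms have total weight $\omega W_j$. The remaining ratios are positive and have total weight $(1-\omega)W_j$. Thus
$$W_j\big[\omega\ln(1-\lambda+\lambda/\phi)+(1-\omega)\ln(1-\lambda)\big]\le\gamma/\mu,$$
where the last term is absent if $\omega=1$. Choose $\lambda=(\omega-\phi)/(1-\phi)$, the optimal bet of Kelly (1956). The bracket becomes $\mathrm{kl}(\omega\|\phi)$. Relative entropy dominates squared Hellinger distance, so
$$W_j\big(\sqrt{1-\phi}-\sqrt{1-\omega}\big)^2\le\gamma/\mu.$$
By (3), $\sqrt{W_j(1-\phi)}\le\sqrt{W_{m+1}}+\sqrt{\gamma/\mu}\le\sqrt{(1-\alpha)W_j}$. This proves the claim.

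The claim says that $b-\sigma_m(\overline{\mathbf q})\ge\alpha(b-\sigma_j(\mathbf q'))$. By (5),
$$g_m(\overline{\mathbf q})\ge\alpha g_j(\mathbf q')-(1-\alpha)(b-V)\ge\alpha g_j(\mathbf q')-\varepsilon.\qquad∎$$

### 4.2. From Estimation Error to a Budget

A learner always wastes a little risk on the worst group through estimation error. A comparator can spend that amount on the other groups. Our lower bounds construct problems in which a very small amount buys a violation of (1).

A *menu* is a finite set $\mathcal M$ of actions. Action $a$ has a price $c(a)\in[0,1/4]$ and gains $y_2(a),\dots,y_k(a)\in[0,1/4]$. Some action has price zero. Extend prices and gains linearly to mixtures $\pi\in\Delta(\mathcal M)$, and write $y_{(2)}(\pi)\le\dots\le y_{(k)}(\pi)$ for the sorted gains.

We say that $\pi'$ *beats* $\pi$ if, for some $j\ge2$ with $m(j)\le k$,
$$y_{(i)}(\pi')\ge y_{(i)}(\pi)\quad(2\le i<j),\qquad y_{(m(j))}(\pi)<\alpha y_{(j)}(\pi')-\varepsilon.$$
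The mixture $\pi$ is *$\tau$-stable* if no mixture of price at most $c(\pi)+\tau$ beats it. This is a variant of the significant tradeoff condition of Henzinger et al. (2022), who gave a four-point example in which their condition cannot be met.

**Lemma 3.** *Let $0<\tau\le1/16$, and suppose that every $\tau$-stable mixture satisfies $c(\pi)+\tau>\varepsilon$. For every integer $d\ge1$, there is a class of at most $2^d|\mathcal M|$ binary classifiers on which success probability $3/4$ requires $T\ge d/(64\tau)^2$.*

**Proof.** Let $\mathcal X=[d]\sqcup([k]\times[0,1])$ and $V_0=1/2-2\tau$. For $a\in\mathcal M$ and $\xi\in\{\pm1\}^d$, define $h_{a,\xi}$ as follows. It predicts $\xi_l$ at $l\in[d]$. At $(1,t)$, it predicts $-1$ exactly when $t<1/2+2c(a)$. At $(i,t)$ with $i\ge2$, it predicts $-1$ exactly when $t<V_0-y_i(a)$.

For $i\ge2$, let $\mathcal D^{(i)}$ draw $(i,t)$ with $t$ uniform and label $+1$. With probability $1/2$, $\mathcal D^{(1)}$ does the same for $i=1$. Otherwise it draws a uniform $l\in[d]$, whose label equals a hidden sign $\xi_l^*$ with probability $1/2+4\tau$.

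Let a policy $\mathbf q$ have action marginal $\pi$, and let $e(\mathbf q)$ be its expected fraction of signs that differ from $\xi^*$. Then
$$r_1(\mathbf q)=V_0+c(\pi)+4\tau e(\mathbf q),\qquad r_i(\mathbf q)=V_0-y_i(\pi)\quad(i\ge2).$$
So $V=V_0$, and group 1 always has the largest risk.

Suppose that $\mathbf q$ satisfies Definition 2 and $e(\mathbf q)\ge1/4$. The first level gives $c(\pi)+\tau\le\varepsilon$, so some $\pi'$ of price at most $c(\pi)+\tau$ beats $\pi$. Pairing $\pi'$ with $\xi^*$ gives a policy that violates (1). Hence success implies $e(\mathbf q)<1/4$. A learner that succeeds with probability $3/4$ therefore has $\mathbb E\,e(\mathbf q)\le7/16$.

Now take $\xi^*$ uniform. Flipping one hidden sign changes the law of the data by relative entropy
$$\frac T{2d}\,\mathrm{kl}\big(\tfrac12+4\tau\,\big\|\,\tfrac12-4\tau\big)\le128\tau^2T/d.$$
Pinsker's inequality, applied to each sign, gives $\mathbb E\,e(\mathbf q)\ge\frac12(1-8\tau\sqrt{T/d})$. Comparing the two bounds proves the lemma. ∎

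**Bands.** Our menus keep the groups in separate ranges of gain. Given $\zeta>0$, define
$$\theta_0=0,\qquad\theta_l=\theta_{l-1}+\frac{\varepsilon+(1-\alpha)\theta_{l-1}}\zeta.$$
We may use $B$ bands provided $\theta_B\le1/4$. By induction,
$$\theta_B+\varepsilon\le\varepsilon(1+1/\zeta)^B,\qquad\text{and}\qquad\theta_B=B\varepsilon/\zeta\ \text{ if }\alpha=1.\tag{7}$$
A group in band $l$ has a *score* $x\in[0,1]$ and gain $\theta_{l-1}+x(\theta_l-\theta_{l-1})$. Unused groups have constant gain $1/4$. Each band then occupies a fixed interval of ranks, within which groups are ranked by increasing score.

Let $\pi$ be $\tau$-stable and $c(\pi')\le c(\pi)+\tau$. Suppose that ranks $j$ and $m(j)$ lie in one band, and that $\pi'$ scores at least as much as $\pi$ at ranks $2,\dots,j-1$. Since $\pi'$ does not beat $\pi$, the definition of $\theta_l$ gives
$$\big(\text{score of }\pi\text{ at rank }m(j)\big)\ \ge\ \alpha\cdot\big(\text{score of }\pi'\text{ at rank }j\big)-\zeta.\tag{8}$$

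### 4.3. A Chain: Lower Bounds for Theorems 3 and 4(b)

Let $t_1=1$ and $t_{l+1}=m(t_l+1)=1+\lfloor\beta t_l\rfloor$. Let $n\ge0$ be the largest integer with $t_{n+1}\le k$. Then
$$\nu(k)-O(1)\le n\le\nu(k).\tag{9}$$
The upper bound follows from $\nu(t_{l+1})\ge\nu(t_l)+1$. For the lower bound, $n=k-1$ if $\beta=1$, and $k<t_{n+2}\le\beta^{n+2}/(\beta-1)$ otherwise.

For $l\in[n]$, band $l$ holds ranks $t_l+1,\dots,t_{l+1}$, and all its groups have the same score $x_l$. The actions are the vectors $x\in\{0,1\}^n$, so mixtures realize every $x\in[0,1]^n$. Put
$$\kappa=1-\alpha+3\zeta,\qquad P_l=3\varepsilon\kappa^{l-1},\qquad c(x)=\sum_{l\le n}P_lx_l,\qquad\tau=P_{n+1}.$$

Let $x$ be $\tau$-stable and define $S_l=(\tau+\sum_{i\ge l}P_ix_i)/P_l$. Then $S_{n+1}=1$ and $S_l=x_l+\kappa S_{l+1}$. We show by backward induction that $S_l\ge1/2$.

Suppose that $S_{l+1}\ge1/2>S_l$. The mixture $(x_1,\dots,x_{l-1},S_l,0,\dots,0)$ has price $c(x)+\tau$. Applying (8) with $j=t_l+1$ gives $x_l\ge\alpha S_l-\zeta$. Therefore
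$$\kappa/2\le S_l-x_l\le(1-\alpha)/2+\zeta,$$
which contradicts the definition of $\kappa$. It follows that $c(x)+\tau=P_1S_1>\varepsilon$, as Lemma 3 requires. We apply that lemma with $d=\lfloor D\rfloor-n\ge D/2$.

*For Theorem 3,* take $\zeta=\alpha(1-\alpha)/(3n+3)$. Then $\kappa\le1$ and $\kappa^n\le e(1-\alpha)^n$. By (7) and (9), the assumption on $\varepsilon$ ensures that $\theta_n\le1/4$, that prices are at most $3n\varepsilon\le1/4$, and that $\tau\le1/16$. By (9), $\tau=O(\varepsilon/\Gamma)$. So $T^*=\Omega(\Gamma^2D/\varepsilon^2)$. Since $\log k=O(\nu(k))=O(D)$, Theorem 2 gives the matching upper bound.

*For Theorem 4(b),* we have $n\ge\frac12\log_\beta k\ge1$. Take $\zeta=4n\varepsilon$. Then $\theta_n=1/4$ and $\kappa=12n\varepsilon\le\sqrt\varepsilon$, and the prices and $\tau$ are again in range. Since $\tau\le3\varepsilon^{1+n/2}$, we obtain $T^*\ge D\varepsilon^{-n}=D\,k^{\Omega(\ln(1/\varepsilon))}$. ∎

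### 4.4. Exact Ranks: Lower Bound for Theorem 4(a)

For constant $\zeta$, each band of the chain multiplies the comparator's budget by only a constant. We now multiply it by a power of $k$ using a constant number of bands. The construction uses the fact that a comparator may permute the groups.

Let $\beta=1$ and $\zeta=\alpha^3/16$. Let $J\ge1$ be the least integer with $(1-\alpha)^J\le\alpha^2/16$, and let $n\ge\max\{J,8/\alpha\}$ be an integer.

A *state* of the gadget consists of $v\in[0,1]$ and nonnegative numbers $f_0,\dots,f_n,x_1,\dots,x_J$ whose sum is at most one. The states form a polytope with $2(n+J+2)$ vertices. The *cost* of a state is $v+\sum_iif_i/n$, which is at most 2. The gadget uses $J+2$ consecutive bands, in this order:

- The **key band** has a group $(i,t)$ for each $0\le i\le n$ and $1\le t\le n^2$, with score $\frac12(v+f_i/\sqrt t)$.
- Each of $J$ **test bands** has one group. The $l$-th has score $x_l$.
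- The **counter band** has a group for each $l\in[n]$, with score $\sum_{i\ge l}f_i$.

The key and test bands force $\mathbf f$ to concentrate on one index. Advancing that index is then cheap, and it greatly improves one counter group.

**Lemma 4.** *For each state of cost less than $\alpha/4$, there is a second state that costs at most $1/n$ more and has the following property. At some rank of the gadget the pair violates (8), while at every earlier rank of the gadget the second state scores at least as much as the first.*

**Proof.** Suppose not. Write $Z=\sum_if_i$, and let $f_{i^*}$ be a largest entry of $\mathbf f$.

Call a state *concentrated* if $v'=v+1/n$, $f_0'\ge\|\mathbf f\|_2$ and $f_i'=0$ for $i\ge1$. Note that $v+1/n\le1$. A concentrated state costs at most $1/n$ more than the given one.

It also scores at least as much at every rank of the key band. Indeed, for any $\lambda>0$, at most $\sum_if_i^2/\lambda^2$ of the numbers $f_i/\sqrt t$ are at least $\lambda$. So the $l$-th largest key score of the given state is at most $\frac12(v+\|\mathbf f\|_2/\sqrt l)$. In the concentrated state, it is $\frac12(v+1/n+f'_0/\sqrt l)$ for $l\le n^2$. For $l>n^2$ it is $\frac12(v+1/n)$, and in this case $\|\mathbf f\|_2/\sqrt l\le1/n$.

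*One entry is large.* Compare with the concentrated state that has $f'_0=1$, at the last rank of the key band. Inequality (8) gives $\frac12(v+f_{i^*})\ge\alpha/2-\zeta$. Since $v<\alpha/4$, we get $f_{i^*}\ge\alpha/2$. The bound on the cost then forces $i^*<n$.

*The other entries are small.* Put $S_l=Z-\|\mathbf f\|_2+\sum_{i\ge l}x_i\in[0,1]$. For $l\in[J]$, compare with the concentrated state that has
$$f_0'=\|\mathbf f\|_2,\qquad x'=(x_1,\dots,x_{l-1},S_l,0,\dots,0).$$
Its total mass is $Z+\sum_ix_i\le1$. At the $l$-th test band, (8) gives $x_l\ge\alpha S_l-\zeta$. Equivalently, $S_{l+1}\le(1-\alpha)S_l+\zeta$. Iterating,
$$Z-\|\mathbf f\|_2=S_{J+1}\le(1-\alpha)^J+\zeta/\alpha\le\alpha^2/8.$$
Since $\|\mathbf f\|_2\le\sqrt{f_{i^*}Z}\le(f_{i^*}+Z)/2$, we conclude that $Z-f_{i^*}\le\alpha^2/4$.

*Advancing the index.* Exchange $f_{i^*}$ and $f_{i^*+1}$ in the given state. The cost grows by at most $1/n$. The key scores are permuted and the test scores are unchanged. The counter scores are monotone in $l$ in every state, so each counter group can be assigned a fixed rank. Only the score of counter group $i^*+1$ changes. It rises from at most $Z-f_{i^*}\le\alpha^2/4$ to at least $f_{i^*}\ge\alpha/2$. At its rank, (8) gives $\alpha^2/4\ge\alpha^2/2-\zeta$, which is false. ∎

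**Stacking gadgets.** Place $L$ gadgets on consecutive bands. An action selects one vertex in each gadget, so mixtures realize all tuples of states. Put
$$\kappa=\frac4{\alpha n}\le\frac12,\qquad P_l=\frac{4\varepsilon}\alpha\kappa^{l-1},\qquad\tau=\frac{P_L}n=\varepsilon\kappa^L.$$
The price is $\sum_lP_l\,\mathrm{cost}_l$, which is at most $16\varepsilon/\alpha\le1/4$.

We show by backward induction that in a $\tau$-stable mixture every gadget has cost at least $\alpha/4$. For gadget $L$, the allowance $\tau$ pays for an extra cost of $1/n$, so Lemma 4 gives the claim. For $l<L$, resetting gadget $l+1$ to the zero state saves at least $P_{l+1}\alpha/4=P_l/n$ and affects only later ranks. This pays for an extra cost of $1/n$ in gadget $l$, and Lemma 4 applies again. In particular $c(\pi)\ge P_1\alpha/4=\varepsilon$, so the hypothesis of Lemma 3 holds.

It remains to choose the sizes. By (7), the bands fit if
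$$L=\Big\lfloor\frac{\ln(1/(4\varepsilon))}{(J+2)\ln(1+1/\zeta)}\Big\rfloor\quad(\alpha<1),\qquad L=\Big\lfloor\frac1{192\varepsilon}\Big\rfloor\quad(\alpha=1).$$
In both cases $L=\Theta(M)$ and $L\le M/4\le\sqrt k$. Take $n=\lfloor(k/(4L))^{1/3}\rfloor$. As $k\ge M^2$ is large, we have $n\ge\max\{J,8/\alpha\}$ and $\kappa\le k^{-1/7}$.

The gadgets use at most $3Ln^3\le k-1$ groups, and $\log_2|\mathcal M|\le L\log_2k\le D/4$. Lemma 3 with $d=\lceil D/2\rceil$ gives
$$T^*\ge D\,k^{2L/7}=D\,k^{\Omega(M)}.\qquad∎$$

## 5. Conclusion and Future Work

With any fixed slack in both gain and rank, lexicographic MDL has polynomial sample complexity and the same $1/\sqrt T$ rate as min-max MDL. For small $\varepsilon$ and large classes, the rank-weighted logarithmic reward attains the optimal overhead. Removing either slack makes the worst-case cost superpolynomial.

Two questions remain. Theorem 3 requires $\varepsilon$ to be small relative to $k$, and we do not know the exact tradeoff between the exponents of $k$ and $1/\varepsilon$ outside that range. Also, the on-demand bound of Appendix B.2 contains a term $\Gamma^2k\log k/\varepsilon^2$ that our lower bounds do not match.

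## References

J. Abernethy, R. E. Schapire, and U. Syed. Lexicographic optimization: Algorithms and stability. *AISTATS*, 2024.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

M. J. Best, N. Chakravarti, and V. A. Ubhaya. Minimizing separable convex functions subject to simple chain constraints. *SIAM Journal on Optimization*, 2000.

A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

E. Diana, W. Gill, I. Globus-Harris, M. Kearns, A. Roth, and S. Sharifi-Malvajerdi. Lexicographically fair learning: Algorithms and generalization. *FORC*, 2021.

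A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

J. Han, M. Banerjee, and Y. Sun. Maximin relative improvement: Fair learning as a bargaining problem. arXiv:2602.04155, 2026.

E. Hartman, A. Hassidim, Y. Aumann, and E. Segal-Halevi. Leximin approximation: From single-objective to multi-objective. *ECAI*, 2023.

M. Henzinger, C. Peale, O. Reingold, and J. H. Shen. Leximax approximations and representative cohort selection. *FORC*, 2022.

J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 2000.

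J. F. Nash. The bargaining problem. *Econometrica*, 1950.

S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang. Distributionally robust neural networks. *ICLR*, 2020.

T. Soma, K. Gatmiry, and S. Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

G. Wang, U. Syed, R. E. Schapire, and J. Abernethy. Multi-distribution learning: From worst-case optimality to lexicographic min-max optimality. *ALT*, 2026.

R. R. Yager. On the analytic representation of the leximin ordering and its application to flexible constraint propagation. *European Journal of Operational Research*, 1997.

## Appendix A. Proof of Lemma 1

Let $A=\mathbb EA_t$, so that $\mathbf r(\mathbf q)=A\mathbf q$, and put $R=\sqrt{T\Lambda/2}$. With $N$ experts, losses in $[0,1]$ and step size $\sqrt{8\ln N/T}$, Hedge has regret at most $\sqrt{(T/2)\ln N}$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The payoffs of the $\mathbf p$-player lie in $[0,3]$. Using both regret bounds and the choice of $\mathbf z_t$, we get, for all $i$, $\mathbf q$ and $\mathbf z\in\mathcal Z$,
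$$\begin{aligned}
\sum_t\big[(A_t\mathbf q_t+\mathbf z_t)_i-F(\mathbf z_t)\big]
&\le\sum_t\big[\langle\mathbf p_t,A_t\mathbf q_t+\mathbf z_t\rangle-F(\mathbf z_t)\big]+3R\\
&\le\sum_t\big[\langle\mathbf p_t,A_t\mathbf q+\mathbf z\rangle-F(\mathbf z)\big]+4R.
\end{aligned}$$

The $k+|\mathcal H|$ sums $\sum_t((A-A_t)\mathbf q_t)_i$ and $\sum_t(\mathbf p_t^\top(A_t-A))_h$ are martingales. Given the past, each increment lies in an interval of length one. By the Azuma–Hoeffding inequality, all these sums are at most $R$ with probability at least $1-\delta$. On that event,
$$\sum_t\big[(A\mathbf q_t+\mathbf z_t)_i-F(\mathbf z_t)\big]\le T\,G(\mathbf q,\mathbf z)+6R.$$
By concavity of $F$, the left side is at least $T(r_i(\overline{\mathbf q})+\overline z_i-F(\overline{\mathbf z}))$. Maximize over $i$ and divide by $T$. ∎

## Appendix B. Extensions

### B.1. The Upper Bounds in Theorem 4

**The case $\alpha<1$, $\beta=1$.** We adapt the exponential loss argument of Abernethy et al. (2024) and Wang et al. (2026) to the power utilities of Mo and Walrand (2000). Run Algorithm 1 with
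$$F(\mathbf z)=-\frac\mu k\sum_i(\mu/z_i)^\lambda,\qquad\lambda=\frac{\ln(2k)}{\ln(1/\alpha)},\qquad\mu=\varepsilon/4.$$
By Lemma 1, $O(\Lambda(8/\varepsilon)^{2\lambda+2})$ rounds minimize $G$ to within $\mu(\mu/2)^\lambda$. Define $b$, $\mathbf u$ and $\mathbf u'$ as in Section 4.1. Since $F\le0$, comparison with $(\mathbf q^*,\mu\mathbf1)$ gives $\sigma_1(\overline{\mathbf q})<b\le V+3\mu$. This settles $j=1$ and shows that $\mathbf u,\mathbf u'\in\mathcal Z$.

For $j\ge2$, comparison with $(\mathbf q',\mathbf u')$ gives $F(\mathbf u')\le F(\mathbf u)+\mu(\mu/2)^\lambda$. As $u'_{(i)}\ge u_{(i)}$ for $i<j$, we may discard the first $j-1$ sorted terms on both sides. This leaves
$$(\mu/u_{(j)})^\lambda\le k(\mu/u'_{(j)})^\lambda+k(\mu/2)^\lambda\le2k(\mu/u'_{(j)})^\lambda.$$
So $u_{(j)}\ge\alpha u'_{(j)}$, and (1) follows as before. Hence $T^*\le D\,k^{O(\ln(1/\varepsilon))}$.

**The case $\alpha=1$, $\beta>1$.** Gains are at most one, so a $(1-\varepsilon/2,\beta,\varepsilon/2)$-optimal policy is $(1,\beta,\varepsilon)$-optimal. By Theorem 2, $O(\Lambda(2/\varepsilon)^{2\log_\beta k+2})$ rounds suffice.

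**The case $\alpha=\beta=1$.** Wang et al. (2026, Theorem 1 and Lemma 2) show that a policy minimizing $\frac1k\sum_ie^{\lambda r_i(\mathbf q)}$ to within $1$ is $(\ln(2k)/\lambda)$-lex-min-max optimal. Take $\lambda=\ln(2k)/\varepsilon$. The empirical minimizer qualifies once every risk is estimated to within $1/(2\lambda e^\lambda)$. By Hoeffding's inequality, $\Lambda k^{O(1/\varepsilon)}$ samples per distribution suffice. ∎

### B.2. On-Demand Sampling

As in min-max MDL (Soma et al., 2022), one example per round is enough. Let the $\mathbf p$-player run Exp3.P (Auer et al., 2002), and sample only from a group $i_t\sim\mathbf p_t$. Give Exp3.P the payoff $(A_t\mathbf q_t+\mathbf z_t)_{i_t}/3$, and give Hedge row $i_t$ of $A_t$ as its loss vector. The other rows are drawn only in the analysis.

Against adaptive payoffs in $[0,1]$, Exp3.P has regret $O(\sqrt{Tk\ln(k/\delta)})$ with probability at least $1-\delta/2$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.2). Thus, for all $i$ and $h$,
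$$\sum_t(A_t\mathbf q_t+\mathbf z_t)_i\le\sum_t\big[A_t(i_t,h)+z_{t,i_t}\big]+O\Big(\sqrt{T(\Lambda+k\ln(k/\delta))}\Big).$$
Given the past, the two summands have means $(A\mathbf q_t+\mathbf z_t)_i$ and $(\mathbf p_t^\top A)_h+\langle\mathbf p_t,\mathbf z_t\rangle$. Apply the Azuma–Hoeffding inequality, average over $h\sim\mathbf q$, and use the choice of $\mathbf z_t$ and concavity as in Appendix A. The conclusion of Theorem 2 follows with
$$O\Big(\frac{\Gamma^2\big(\ln|\mathcal H|+k\ln(k/\delta)\big)}{\alpha^4\varepsilon^2}\Big)$$
examples in total. Lemma 3 also applies to this model, since $T$ samples from each distribution can answer any $T$ requests.

### B.3. Infinite Classes

The proof of Theorem 1 needs only a convex set of policies and convex risks with values in $[0,1]$. Convexity bounds the risks of the two mixtures used there from above, which is the required direction. If $V$ is not attained, take a minimizing sequence in place of $\mathbf q^*$.

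Suppose that all risks are estimated uniformly to within $\gamma/3$. Then any point minimizing the empirical version of $G$ to within $\gamma/3$ satisfies the hypothesis of Theorem 1. For mixtures over a class of VC dimension $d$ under the zero-one loss, with the usual measurability conditions, uniform convergence therefore gives the guarantee of Theorem 2 with
$$O\Big(\frac{\Gamma^2\big(d+\ln(k/\delta)\big)}{\alpha^4\varepsilon^2}\Big)$$
samples per distribution.
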